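# A SHORT PROOF OF HÖLDER STABILITY FOR PARAMETRIC VECTOR EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk proved that the solution mapping of a parametric vector equilibrium problem is Hölder of order 1/2 if the data are Lipschitz, a domination property holds and the bifunctions are uniformly strongly pseudomonotone. We shorten her argument to one chain of inequalities, keeping her auxiliary points and her constant. The premise of strong pseudomonotonicity must admit zero values of the bifunction, as it does in her definition. An example shows that the theorem fails otherwise. For vector optimization problems this proviso is unnecessary, and the same hypotheses even give Lipschitz continuity.

## Introduction

Let $U$, $X$ and $Y\neq\{0\}$ be normed spaces, with $Y$ ordered by a closed convex pointed cone $\mathcal K$. Given $F:U\times X\times X\to Y$ and $C:U\rightrightarrows X$, we consider

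- the *vector equilibrium problem* $(VEP)_u$: find $x\in C(u)$ such that
$$F(u,x,w)\notin-\mathcal K\setminus\{0\}\quad\text{for all } w\in C(u); \tag{1}$$
- the *weak problem* $(WVEP)_u$, in which $\operatorname{int}\mathcal K\ne\emptyset$ and $-\operatorname{int}\mathcal K$ replaces $-\mathcal K\setminus\{0\}$;
- the *vector optimization problem* $(VOP)_u$, which is $(VEP)_u$ with $F(u,x,w)=\phi(u,w)-\phi(u,x)$ for some $\phi:U\times X\to Y$.

We write $S(u)$ for the solution set of $(VEP)_u$.

Hölder estimates for unique solutions were obtained in [7] for variational inequalities and in [2] for scalar equilibrium problems. A recent estimate of order 1/2 for variational inequalities on moving sets appears in [3]. Bednarczuk [1, Theorem 3.1] obtained order 1/2 for $(VEP)_u$ without uniqueness. Later work includes scalarization results for vector quasiequilibria [4, 6] and upper Hölder estimates in vector optimization [5]. The simplest proof of her theorem that we know of is the original one.

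Our aim is to simplify that proof. It selects three auxiliary points, places a value of $F$ inside one enlargement of $\mathcal K$ and outside another, and compares the two radii. We keep the three points, whose choice is due to [1], and dispense with the enlargements. Strong pseudomonotonicity bounds from below the very norm that the Lipschitz condition bounds from above. The original proof is already short, so the gain is modest: what we give is a shorter form of the same method, and not a new method. The one estimate also yields Theorems 3.2, 3.3, 3.6 and 4.1 of [1].

Section 1 fixes terminology. Section 2 distinguishes the forms of strong pseudomonotonicity that occur in [1]. Section 3 contains the proof, together with a counterexample for the weakest form. Section 4 shows that this weakest form is still sufficient for $(VOP)_u$. No external result is used.

## 1. Continuity concepts

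A mapping $T:U\rightrightarrows X$ is called *Hölder of order $m>0$ around $u_0$* if there are a neighbourhood $V$ of $u_0$ and a constant $M$ such that, for all $u,v\in V$ and $x\in T(u)$, some $y\in T(v)$ satisfies
$$\|x-y\|\le M\|u-v\|^m .$$
For $m=1$ we call $T$ *Lipschitz*. If the condition is required only for $u=u_0$, then $T$ is *lower Hölder* at $u_0$. If it is required only for $v=u_0$, then $T$ is *upper Hölder* at $u_0$.

All hypotheses below are local in the parameter. We therefore state them on a single ball $V$ centred at $u_0$, of diameter at most 1. The open unit ball of $Y$ is denoted by $B_Y$. Using the closed ball would only strengthen the hypotheses.

## 2. Strong pseudomonotonicity

Let $\beta>0$ and $N\subset Y$. Consider the requirement that, for all distinct $x,w\in C(u)$,
$$F(u,x,w)\notin N\ \Longrightarrow\ F(u,w,x)\notin\beta\|w-x\|^2B_Y+\mathcal K. \tag{2}$$
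Three choices of $N$ occur in [1], and they give successively weaker conditions.

- **(a)** $N=-\operatorname{int}\mathcal K$. This is the definition of *strong pseudomonotonicity* in [1, Section 2].
- **(b)** $N=-\mathcal K\setminus\{0\}$. This is the form used in the proof of [1, Theorem 3.1], where (2) is applied to a solution $x$ and a feasible point $w$ without excluding $F(u,x,w)=0$.
- **(c)** $N=-\mathcal K$. This results if the symbol $\not\le$ displayed in that theorem is read literally, according to [1, Section 1].

The conclusion of (2) says that $\|F(u,w,x)-k\|\ge\beta\|w-x\|^2$ for every $k\in\mathcal K$. In forms (a) and (b), the premise holds for every solution $x$, by (1). Thus either form gives
$$\beta\|w-x\|^2\le\|F(u,w,x)-k\|\qquad\text{for all } x\in S(u),\ w\in C(u),\ k\in\mathcal K, \tag{3}$$
the case $w=x$ being trivial.

## 3. Stability of $(VEP)$

**Theorem 3.1** (Bednarczuk [1, Theorem 3.1]). *Suppose that there are $L,\ell,\beta>0$ such that, for all $u,v\in V$:*

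- **(i)** *$\|F(u,x,y)-F(v,x',y')\|\le L(\|u-v\|+\|x-x'\|+\|y-y'\|)$ for all $x,x',y,y'\in X$;*
- **(ii)** *for each $x\in C(u)$ there is $z\in C(v)$ with $\|x-z\|\le\ell\|u-v\|$;*
- **(iii)** *for each $z\in C(v)$ there is $y\in S(v)$ with $F(v,y,z)\in\mathcal K$;*
- **(iv)** *$F(u,\cdot,\cdot)$ is strongly pseudomonotone on $C(u)$ with constant $\beta$, in form (a) or (b), or merely satisfies (3).*

*Then $S$ is Hölder of order $\frac12$ around $u_0$, with constant $\ell+\sqrt{L(1+2\ell)/\beta}$.*

*Proof.* Let $u,v\in V$, $x\in S(u)$ and $\delta=\|u-v\|\le1$. By (ii) and (iii), choose in turn $z\in C(v)$ within $\ell\delta$ of $x$, then $y\in S(v)$ with $F(v,y,z)\in\mathcal K$, and then $w\in C(u)$ within $\ell\delta$ of $y$. By (3) and (i),
$$\beta\|w-x\|^2\le\|F(u,w,x)-F(v,y,z)\|\le L(1+2\ell)\delta .$$
Hence $\|y-x\|\le\ell\delta+\|w-x\|\le\big(\ell+\sqrt{L(1+2\ell)/\beta}\,\big)\sqrt\delta$. $\square$

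**Remark 3.2.** The proof uses (3) only at $u$ and (iii) only at $v$, and it uses no other property of $S$. It therefore also establishes the following statements, under (i) and (ii).

- If (iii) holds on $V$ and (iv) holds at $u_0$, then $S$ is lower Hölder of order $\frac12$ at $u_0$. This is [1, Theorem 3.2].
- If (iii) holds at $u_0$ and (iv) holds on $V$, then $S$ is upper Hölder of order $\frac12$ at $u_0$. This is [1, Theorem 3.3].
- With form (a) in (iv), Theorem 3.1 holds when $S(u)$ denotes the solution set of $(WVEP)_u$, since weak solutions satisfy the premise of (a). This contains [1, Theorem 3.6].

**Remark 3.3.** The estimate for a given pair $(u,v)$ uses (ii) in both directions, and neither direction can be dropped. Take $U=X=Y=\mathbb R$, $\mathcal K=[0,\infty)$ and $F(u,x,y)=x-y$. Let $C(0)=\{0\}$, and let $C(t)=\{0,1\}$ for $t\ne0$. Then (i), (iii) and (iv) hold with $L=\beta=1$, and $C(0)\subset C(t)$. However, $S(0)=\{0\}$ and $S(t)=\{1\}$. As $t\to0$, the estimate fails both for $(u,v)=(0,t)$ and for $(u,v)=(t,0)$.

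Form (c) cannot be admitted in (iv), because the theorem would then be false.

**Example 3.4.** Take $U=X=Y=\mathbb R$, $\mathcal K=[0,\infty)$, $u_0=0$, $C(u)=[0,1]$ and
$$F(u,x,y)=-\min\{|u|,\ \max\{x-y,0\}\}.$$
Then $F(u,x,x)=0$, and (i) and (ii) hold. Since $F\le0$, the premise of (c) is never met, so (c) holds for every $\beta$. Since $F(u,0,z)=0$ for $z\in[0,1]$, we have $0\in S(u)$, and (iii) holds with $y=0$.

If $u\neq0$ and $x>0$, then $F(u,x,0)<0$. Thus $S(u)=\{0\}$ for $u\ne0$, whereas $S(0)=[0,1]$. So $S$ is not Hölder of any order around $0$.

## 4. Special case: vector optimization

Let $F(u,x,w)=\phi(u,w)-\phi(u,x)$. If $\phi$ is Lipschitz on $V\times X$, then (i) holds. Condition (iii) is the domination property. Condition (3) is the uniform sharpness of solutions:
$$\phi(u,w)-\phi(u,x)\notin\beta\|w-x\|^2B_Y-\mathcal K\qquad\text{for } x\in S(u),\ w\in C(u)\setminus\{x\}.$$
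Theorem 3.1 therefore contains [1, Theorem 4.1].

For these problems form (c) is also sufficient. Because it constrains all feasible pairs, and not only those containing a solution, it gives a stronger conclusion. The proof combines the selection of points from [1] with the standard device of subdividing a segment. The result is a supplement and is not needed for Theorem 3.1.

**Theorem 4.1.** *Let $F(u,x,w)=\phi(u,w)-\phi(u,x)$. Suppose that (i)–(iii) hold, and that (2) holds in form (c) with the same $\beta>0$ for all $u\in V$. Then*
$$\operatorname{dist}(x,S(v))\le\ell\|u-v\|\qquad\text{for all } u,v\in V,\ x\in S(u).$$
*In particular, $S$ is Lipschitz around $u_0$, with any constant greater than $\ell$.*

*Proof.* Since $F(t,b,a)=-F(t,a,b)$, form (c) gives, for $t\in V$ and $a,b\in C(t)$,
$$F(t,a,b)\in\mathcal K\quad\text{or}\quad\operatorname{dist}(F(t,a,b),\mathcal K)\ge\beta\|a-b\|^2. \tag{4}$$

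Fix $u,v\in V$, $x\in S(u)$ and an integer $n\ge1$. Put
$$h=\frac{\|u-v\|}{n},\qquad \varepsilon=L(1+2\ell)h,\qquad u_i=u+\frac in(v-u)\in V\quad(0\le i\le n).$$
Starting from $z_0=x$, use (ii) to choose $z_i\in C(u_i)$ with $\|z_i-z_{i-1}\|\le\ell h$. If $z_n\in S(v)$, the assertion follows.

Otherwise, (iii) gives $y_n\in S(v)$ with $F(v,y_n,z_n)\in\mathcal K$. This vector is nonzero, because a feasible point with the same objective value as a solution is itself a solution. Going backwards, choose $y_i\in C(u_i)$ with $\|y_i-y_{i+1}\|\le\ell h$, and put $p_i=F(u_i,y_i,z_i)$. Then $p_n\in\mathcal K\setminus\{0\}$, and $\|p_i-p_{i+1}\|\le\varepsilon$ by (i).

Suppose that $\beta\|y_i-z_i\|^2>\varepsilon$ for every $i$. By (4), each of the vectors $p_i$ and $-p_i$ either belongs to $\mathcal K$ or is at distance greater than $\varepsilon$ from it. Hence membership of $p_i$ in $\mathcal K$ does not depend on $i$, and the same is true of $-p_i$. Now $p_n\in\mathcal K$, and $-p_n\notin\mathcal K$ by pointedness, so $p_0\in\mathcal K\setminus\{0\}$. As $F(u,x,y_0)=-p_0$, this contradicts $x\in S(u)$.

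Consequently $\|y_i-z_i\|\le\sqrt{\varepsilon/\beta}$ for some $i$, and
$$\operatorname{dist}(x,S(v))\le\|z_0-y_n\|\le i\ell h+\sqrt{\varepsilon/\beta}+(n-i)\ell h=\ell\|u-v\|+\sqrt{\varepsilon/\beta}.$$
Since $\varepsilon\to0$ as $n\to\infty$, the proof is complete. $\square$
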